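# THE EXACT SIGNAL THRESHOLD FOR MODEL SELECTION WITH GAUSSIAN COVARIATES AND PROPORTIONALLY MANY SIGNALS

Claude

*Autonomous unpublished manuscript*

> We study model selection in linear regression with $n$ observations, $p$ independent standard normal covariates and at most $q$ nonzero coefficients, where $q/n\to\kappa\in(0,1)$ and $q\le p=e^{o(n)}$. The errors are i.i.d. from an unknown density with finite entropy and a finite logarithmic moment. We give an explicit threshold for the smallest nonzero coefficient. It is the larger of two terms, which are determined by the minimizer and by the minimum of a scalar entropy functional. A single randomized criterion, which knows neither the error distribution nor the size or strength of the model, is consistent above the threshold. Below it no procedure is consistent, even if it knows all three. This converse needs no further assumption when the second term is the larger one, for instance when $p\ge n^{1+\epsilon}$. Otherwise it is proved for errors with a Lipschitz score function and all $\kappa$ outside a countable set. The criterion chooses a model and a residual by how well they recover artificial noise added to the response. It is not computationally efficient.

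*Key words and phrases.* Adaptive model selection, beta-min condition, entropy power, Fisher information, pathconsistency, proportional asymptotics.

## 1. Introduction

An information criterion can identify the true regression model only if the nonzero coefficients are not too small. For the quadratic loss, criteria suited to many covariates were developed in [10], [5] and [13]. Kim and Jeon [12] extended the consistency theory to a large class of convex losses. They observed that the signal strength they required depends on the loss, and proposed to choose the Huber parameter so as to minimize an estimate of it. They also noted that estimation and selection may use different losses, and left the choice of the estimation loss open.

Behind this proposal lies a more basic question. What is the smallest signal strength at which any procedure is consistent for a given error distribution, and can it be reached when that distribution is unknown? The adaptive procedure of [12] assumes $q^2\log p/n\to0$, where $q$ is the model size. The oracle estimator is then consistent, and the estimation loss hardly matters. It matters when $q$ is proportional to $n$. There the estimation error is as large as the noise, and the best convex estimation loss need not be the negative log-likelihood [2, 7].

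Results on exact selection in this regime concern normal errors and leave the constant open. When $q$, $n$ and $p$ are proportional, Wainwright [25] and Wang, Wainwright and Ramchandran [26] showed that the critical order of the smallest coefficient $a$ is $\sqrt{\log n/n}$. Fletcher, Rangan and Goyal [9] showed that exhaustive least squares fails if $(n-q)a^2<(2-\delta)\sigma^2\log(p-q)$. Further bounds up to constants are in [18, 11]. Sharp constants are known in other settings: $q=O(\log p)$ with normal errors [20], certain sparse regimes with a known observation model [21], and approximate recovery of binary coefficients [19]. Adaptation to the error distribution has been studied for estimation in, for example, [8] and [6].

In this paper, we answer the question for independent standard normal covariates and $q/n\to\kappa\in(0,1)$. Under the conditions of Theorem 1, the threshold $a^*$ is given by
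$$
(n-q)\,a^{*2}=\max\Big\{8V_\kappa\log n,\ \ c_\kappa W_\kappa\,(p/q)^{2q/(n-q)}\Big\}.\tag{1.1}
$$
Here $c_\kappa$ is explicit, and $V_\kappa$ and $W_\kappa$ are two effective variances of the errors. For normal errors both equal the variance. Otherwise they are distinct, and lie strictly between the inverse Fisher information and the variance. Sufficiency needs only finite entropy and a logarithmic moment, and so does necessity of the second term when it dominates. Necessity of the first term needs a Lipschitz score and excludes countably many $\kappa$. To our knowledge, the constant $c_\kappa$ is new even for normal errors.

Our main tool is a criterion that chooses among exponentially many candidate residuals, such as those produced by different models, estimation losses and selection losses. It adds artificial noise to the response and keeps the residual that best recovers one half of that noise. Its last step is a distilled conditional randomization test [3, 16]. Added noise was used for tuning in [17], and our splitting of a Gaussian vector is that of [15]. The entropy functional is derived from the replica formula of Barbier et al. [1]. We also use a pathwise information identity as in [23] and the information spectrum converse of [24].

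Section 2 states the main theorem. Section 3 defines the criterion and gives sufficient conditions for its consistency, and Section 4 contains examples. Sections 5 and 6 verify the sufficient conditions above the threshold. Section 7 proves the converse, and Section 8 concludes.

## 2. The threshold

Let $y=X\beta+\varepsilon$. The $n\times p$ matrix $X$ has independent $N(0,1)$ entries and columns $X^j$. The errors are i.i.d. from a fixed law $F$ and independent of $X$. Let $S$ be the support of $\beta$, and let
$$
\mathcal B(q,a)=\{\beta\in R^p:\ |S|\le q,\ |\beta_j|\ge a\text{ for all }j\in S\}.
$$
A procedure $\hat S$ is *consistent* on $\mathcal B(q,a)$ if $\inf_{\beta\in\mathcal B(q,a)}\Pr(\hat S=S)\to1$. It *fails* on $\mathcal B(q,a)$ if this infimum tends to $0$. We assume the following throughout.

(C1) $q/n\to\kappa\in(0,1)$, $p\ge q$ and $\log p=o(n)$.

(C2) $F$ has a density $f$ with finite differential entropy $h(F)$, and $\mathrm E\log(1+|\varepsilon_1|)<\infty$.

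Write $F_s=F*N(0,s)$, and let $I(\cdot)$ denote Fisher information for location. We have
$$
0\le h(F_{s+v})-h(F_s)\le h(F_v)-h(F)\to0\quad(v\to0),\qquad \frac{d}{ds}h(F_s)=\frac12I(F_s).\tag{2.1}
$$
The inequalities are data processing. The limit follows from lower semicontinuity of relative entropy with respect to the Cauchy law. The derivative is de Bruijn's identity, valid for $s>0$ without a finite variance [27]. Define
$$
H_\kappa(F)=\min_{s>0}\Big\{h(F_s)-\frac\kappa2\log\frac{2\pi es}{\kappa}\Big\}+\frac{1-\kappa}2\log(1-\kappa).\tag{2.2}
$$
Since $h(F_s)\ge\max\{h(F),\frac12\log(2\pi es)\}$, the objective tends to infinity at both ends. Let $s_\kappa$ be its largest minimizer. By (2.1), $s_\kappa I(F_{s_\kappa})=\kappa$. Put
$$
J_\kappa=\frac{\kappa}{s_\kappa},\qquad V_\kappa=\frac{1-\kappa}{J_\kappa},\qquad W_\kappa=\frac1{2\pi e}\exp\Big\{\frac{2H_\kappa(F)}{1-\kappa}\Big\}.
$$
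With $Q(z)=\Pr\{|N(0,1)|\ge z\}$, let
$$
c_\kappa=e^{1/(1-\kappa)}\max_{z>0}z^2Q(z)^{2\kappa/(1-\kappa)},
$$
$$
a_1^2=\frac{8V_\kappa\log n}{n-q},\qquad a_2^2=\frac{c_\kappa W_\kappa}{n-q}\Big(\frac pq\Big)^{2q/(n-q)},\qquad a^*=\max\{a_1,a_2\}.
$$
Two more conditions are used only for the necessity of $a_1$.

(C3) $f$ is positive and differentiable, and $\psi=-f'/f$ is Lipschitz.

(C4) The minimizer in (2.2) is unique.

Section 4.3 shows that (C4) holds for all but countably many $\kappa$, and for every $\kappa$ if $f$ is log-concave.

**THEOREM 1.** *There is a single randomized procedure $\hat S$, using only $(y,X)$, such that the following hold under* (C1) *and* (C2) *for every $\eta\in(0,1)$.*

(a) *$\hat S$ is consistent on $\mathcal B(q,(1+\eta)a^*)$.*

(b) *Suppose that $a_2\ge a_1$ for all large $n$, or that* (C3) *and* (C4) *hold. Then every procedure, including those that depend on $F$, $q$ and $\eta$, fails on $\mathcal B(q,(1-\eta)a^*)$.*

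We use the following notation. For a set $M$ of covariates, $P_M$ is the projection onto the orthogonal complement of the columns of $X_M$. The letter $Z$, with or without indices, denotes a standard normal vector. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cn}$ for large $n$. The constants $c,C>0$ and all remainder terms are uniform in $\beta$.

Let $\ell_\kappa=\{\kappa+(1-\kappa)\log(1-\kappa)\}/2=-\frac12\int_0^\kappa\log(1-x)\,dx$. For a fixed $M$, $\det(X_M^\top X_M)$ is a product of independent $\chi^2_{n-i}$ variables, $0\le i<|M|$. Hence, if $|M|/n\to\kappa$,
$$
\tfrac12\log\det(X_M^\top X_M/n)=-n\ell_\kappa+o(n)\tag{2.3}
$$
in mean and in probability. Taking logarithms in the definition of $a_2$ gives, for every $a>0$,
$$
(n-q)\log\frac{a_2}{a}=q\log\frac{ep}{q}+n\{H_\kappa(F)-\ell_\kappa\}+\max_{z>0}\log\frac{z^{n-q}Q(z)^q}{(2\pi na^2)^{(n-q)/2}}+o(n).\tag{2.4}
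$$

The next proposition identifies $H_\kappa(F)$ as the entropy per observation of the least squares residual. Let $P=P_M$ for a fixed $M$ with $|M|/n\to\kappa$. For a law $G$ with a density, let $g_G$ be the conditional density given $P$, on the range of $P$, of the projection of a vector with i.i.d. $G$ entries. For an integer $K\ge1$, let $D_i$ be a point of $2K\mathbb Z$ nearest to $\varepsilon_i$, and let $\bar\varepsilon_i=\varepsilon_i-D_i\in[-K,K]$. Call a law *simple* if it has finitely many atoms and its atoms and weights are rational.

**PROPOSITION 1.** (i) *$-n^{-1}\log g_F(P\varepsilon)\to H_\kappa(F)$ in probability.*

(ii) *There are sets $\mathcal D(K,\delta)\subset R^n$ of at most $e^{\delta n}$ points, not depending on $F$, with the following property. Given $v,\delta>0$, there are $K$ and a simple law $G$ on $[-K,K]$ such that $\Pr\{D\in\mathcal D(K,\delta)\}\to1$ and, for each fixed $u\ge v$,*
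$$
\big|n^{-1}\log g_{G_u}\big(P(\bar\varepsilon+\sqrt uZ)\big)+H_\kappa(F_u)\big|\le\delta\qquad\text{w.o.p.}
$$

The proof is in the Appendix.

## 3. Sufficient conditions for the consistency of an adaptive criterion

A *residual rule* is a pair $(v,\mathcal R)$. Here $v>0$ is a constant, and $\mathcal R$ maps a response $w$ and a design $X$ to a nonempty finite list of unit vectors in $R^n$. It may use independent randomization. For example, fit each model on a path with each of several estimation losses, apply the derivatives of several selection losses to the residuals, and normalize.

Given rules $(v_k,\mathcal R_k)$, $k\ge1$, compute the following for each $j\le p$, $k\le n$ and $l\le n^3$, with $\gamma=2^{1-l}$ and new independent vectors $Z,Z',Z''$.

1. Put $x=\gamma X^j+\sqrt{1-\gamma^2}Z''$. Let $\tilde X$ be $X$ with its $j$th column replaced by $\sqrt{1-\gamma^2}X^j-\gamma Z''$.
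2. Put $w=y+\sqrt{v_k/2}\,(Z+Z')$. Let $\hat r$ be the first maximizer of $Z^\top r$ over $r\in\mathcal R_k(w,\tilde X)$.
3. Put $T_{jkl}=x^\top\hat r$.

The *adaptive criterion* selects $j$ if
$$
T_{jkl}^2>2\log(pk^2l^2)\quad\text{for some }k,l,\tag{3.1}
$$
or if
$$
\min_{|M|<n}\|P_My\|<e^{-n^2}\min_{|M|<n,\ j\notin M}\|P_My\|.\tag{3.2}
$$
The only purpose of (3.2) is to avoid an upper bound on the coefficients.

We say that a rule *carries information* $J>0$ on $\mathcal B(q,a)$ if there are $\delta>0$ and sets $\mathcal K_n$ with $\Pr(\varepsilon\in\mathcal K_n)\to1$ such that the following hold for large $n$. The lists have at most $e^{\delta n}$ elements, and for all $\beta\in\mathcal B(q,a)$, with $w=X\beta+\varepsilon+\sqrt vZ$,
$$
\Pr\Big\{\varepsilon\in\mathcal K_n,\ \max_{r\in\mathcal R(w,X)}Z^\top r<\sqrt{nvJ}+7\sqrt{\delta n}\Big\}\le e^{-cn}.\tag{3.3}
$$
Only one member of one list has to be good. Nothing is required of the other members or of the other rules.

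**THEOREM 2.** *Suppose that one of the rules carries information $J$ on $\mathcal B(q,a')$. Then, for every $\eta>0$, the adaptive criterion is consistent on $\mathcal B(q,a)$ with*
$$
a=(1+\eta)\max\Big\{a',\ \frac{\sqrt{2\log p}+\sqrt{2\log n}}{\sqrt{nJ}}\Big\}.
$$

PROOF. The vector $x$ and the matrix $\tilde X$ are independent and standard normal, and
$$
y=\tilde X\tilde\beta+bx+\varepsilon,
$$
where $b=\gamma\beta_j$, $\tilde\beta_j=\sqrt{1-\gamma^2}\beta_j$, and the other entries of $\tilde\beta$ are those of $\beta$.

*Null covariates.* If $\beta_j=0$, then $x$ is independent of $\hat r$, so $T_{jkl}\sim N(0,1)$. The probabilities of the events in (3.1) sum, over null $j$ and all $k,l$, to $O(1/\sqrt{\log p})$.

If (3.2) holds, then $\|P_{M\cup\{j\}}y\|<e^{-n^2}\|P_My\|$ for some $M\not\ni j$ with $|M|\le n-2$. For null $j$, the ratio of these norms is the sine of the angle between a fixed vector and a uniformly random line, in dimension at least two. It is below $t$ with probability at most $t$. The union bound over $j$ and $M$ gives $(p+1)^ne^{-n^2}\to0$.

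*Very large coefficients.* If $|\beta_j|>e^{3n^2}$, $j\notin M$ and $|M|<n$, then $\Pr(\|P_My\|\le e^{2n^2})\le e^{-n^2}$, by the bound on the normal density of one coordinate of $\beta_jP_MX^j$. Also $\|P_Sy\|\le\|\varepsilon\|<e^{n^2}$ with probability tending to one, by (C2). The same union bound shows that (3.2) selects all such $j$ with probability tending to one.

*The other signals.* Let $k$ be the index of the rule in the assumption, let $v=v_k$, and let $b_n=(\log p/n)^{1/4}\to0$. If $|\beta_j|\le\sqrt{b_n}$, take $l=1$, so that $b=\beta_j$ and $\tilde\beta_j=0$. Otherwise take $l\le n^3$ with $b_n\le|b|<2b_n$, so that $\gamma\le2\sqrt{b_n}$. In both cases $b\to0$ uniformly, and $\tilde\beta\in\mathcal B(q,a')$ for large $n$.

Put $\sigma^2=v+b^2$ and $\theta=(1+2b^2/v)^{-1/2}$. An orthogonal transformation of $(x,Z,Z')$ gives independent $Z_0,Z_1,Z_2$ with
$$
w=\tilde X\tilde\beta+\varepsilon+\sigma Z_0,\qquad Z=\frac{\sqrt{v/2}}{\sigma}\Big(Z_0+\frac{Z_1}\theta\Big),\qquad x=\frac b\sigma(Z_0-\theta Z_1)+\theta Z_2 .
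$$
The likelihood ratio of $N(0,\sigma^2I_n)$ to $N(0,vI_n)$ has second moment $(1-b^4/v^2)^{-n/2}=e^{o(n)}$. By (3.3) and the Cauchy–Schwarz inequality, on $\{\varepsilon\in\mathcal K_n\}$ and outside an exponentially small event,
$$
\max_rZ_0^\top r\ge\frac{\sqrt v}{\sigma}\big(\sqrt{nvJ}+7\sqrt{\delta n}\big).
$$
The list is independent of $Z_1$, so $\max_r|Z_1^\top r|\le2\sqrt{\delta n}$ w.o.p. Since $\hat r$ maximizes $(Z_0+Z_1/\theta)^\top r$, for large $n$ we obtain
$$
(Z_0-\theta Z_1)^\top\hat r\ge\max_rZ_0^\top r-(4/\theta+2\theta)\sqrt{\delta n}\ge\sigma\sqrt{nJ}.
$$
Moreover, $\hat r$ is independent of $Z_2$, so $|Z_2^\top\hat r|\le\sqrt{2\log n}$ with probability $1-o(1/n)$. Hence, with probability tending to one, all these signals satisfy
$$
|T_{jkl}|\ge|b|\sqrt{nJ}-\sqrt{2\log n}.
$$
In the first case the right side is at least $(1+\eta)\sqrt{2\log p}$. In the second it is at least $c(n\log p)^{1/4}\gg\sqrt{\log(pn^6)}$. Since $k$ is fixed, (3.1) holds in both cases. □

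## 4. Examples

### 4.1. Normal errors

If $F$ is normal with variance $\sigma^2$, then $s_\kappa=\kappa\sigma^2/(1-\kappa)$ and $V_\kappa=W_\kappa=\sigma^2$. Conditions (C2)–(C4) hold. The two terms of (1.1) cross when $p/q$ is about $(\log n)^{(1-\kappa)/(2\kappa)}$. The first term comes from competing models that differ from $S$ in one covariate. The second comes from models almost disjoint from $S$.

### 4.2. Nonnormal errors

**PROPOSITION 2.** *If $F$ is not normal, then $1/I(F)<V_\kappa<W_\kappa<\operatorname{Var}(\varepsilon_1)$. Moreover, $V_\kappa\to1/I(F)$ as $\kappa\to0$.*

PROOF. Put $s=s_\kappa$. From $sI(F_s)=\kappa$ and (2.2),
$$
V_\kappa=\frac1{I(F_s)}-s,\qquad W_\kappa=V_\kappa\Big\{\frac{e^{2h(F_s)}}{2\pi e}I(F_s)\Big\}^{1/(1-\kappa)}.
$$
The first two inequalities now follow from Stam's convolution and isoperimetric inequalities, with their cases of equality [22, 4]. The first is trivial if $I(F)=\infty$. The third follows from (2.2), because $h(F_s)$ is strictly less than the entropy of the normal law with the same variance.

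The function $\kappa\mapsto\min_s\{h(F_s)-\frac\kappa2\log s\}$ is concave, and $-\frac12\log s$ is a supergradient for each minimizer $s$. Hence $s_\kappa$ is nondecreasing. Since $sI(F_s)$ is continuous and lies in $(0,1)$, the equation $s_\kappa I(F_{s_\kappa})=\kappa$ forces $s_\kappa\to0$ as $\kappa\to0$ and $s_\kappa\to\infty$ as $\kappa\to1$. Finally, $I(F_s)\to I(F)$ as $s\to0$. □

Call a procedure *rotation invariant* if it is unchanged when $(y,X)$ is replaced by $(Oy,OX)$ for an orthogonal $O$. Every criterion computed from residual sums of squares has this property. By Proposition 2 and the next result, all such criteria are strictly suboptimal for nonnormal errors with four moments.

**COROLLARY 1.** *Suppose that $\mathrm E\varepsilon_1^4<\infty$. Let $a^*_{\rm N}$ be the threshold for $N(0,\sigma^2)$ errors, where $\sigma^2=\mathrm E\varepsilon_1^2$. For each $\eta\in(0,1)$, every rotation invariant procedure fails on $\mathcal B(q,(1-\eta)a^*_{\rm N})$.*

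PROOF. The success probability is unchanged if $\varepsilon$ is rotated uniformly at random. Under both $F$ and $N(0,\sigma^2)$, the variable $(\|\varepsilon\|^2-n\sigma^2)/\sqrt n$ converges in total variation to a nondegenerate normal law, by Prokhorov's local limit theorem. Hence the law of the rotated error is contiguous to $N(0,\sigma^2I_n)$. Apply Theorem 1(b) to normal errors. □

### 4.3. The regularity conditions and a discontinuity

Conditions (C2) and (C3) hold for the logistic law, all Student laws including the Cauchy, and all finite normal mixtures. This covers the four error laws simulated in [12].

Condition (C4) holds wherever the concave function in the proof of Proposition 2 is differentiable, and so for all but countably many $\kappa$. If $f$ is log-concave, the score $\psi_s$ of $F_s$ satisfies $0\le\psi_s'<1/s$. The heat equation gives
$$
\frac d{ds}\{sI(F_s)\}=\int\psi_s'(1-s\psi_s')\,dF_s>0,
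$$
so (C4) then holds for every $\kappa$.

The constant $V_\kappa$ can jump as $\kappa$ varies. Let $F=\frac12N(-1,\Delta)+\frac12N(1,\Delta)$. As $\Delta\to0$, $sI(F_s)$ tends to $1$ at $s=\sqrt\Delta$, and to a limit below $1$ at $s=1$. It is therefore not increasing in $s$ when $\Delta$ is small. If $s_\kappa$ were continuous, it would increase through all of $(0,\infty)$ with inverse $s\mapsto sI(F_s)$. This is a contradiction.

## 5. Pathconsistency

In [12], a family of models is called path-consistent if it contains $S$ with probability tending to one. Theorem 2 allows such a family to have $e^{\delta n}$ members. We now construct one above the threshold.

Let $k_n=\lceil n/\sqrt{\log\log n}\rceil$. Given $(q,a,v,\delta,K,G,H_0)$, put $R=K+2\sqrt v$, and let $\hat\beta_M$ be the least squares coefficient of $w$ on $X_M$. Call a model $M$ of size $q$ *plausible* if the following hold.

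(P1) $\|P_Mw\|\le R\sqrt n$ and $g_{G_v}(P_Mw)\ge e^{-nH_0}$, where the density is formed with $P=P_M$.

(P2) At most $k_n$ entries of $\hat\beta_M$ are less than $a$ in absolute value.

(P3) $n\sum_{j\in M\setminus A}\hat\beta_{M,j}^2\le(1+\delta)\|P_Aw\|^2$ for every $A\subset M$ with $|A|\le k_n$.

**THEOREM 3.** *Let $\eta\in(0,1)$ and $\delta_0=(1-\kappa)\log(1+\eta)/4$. Let $v>0$ and $0<\delta\le\delta_0$, and take $K,G$ from Proposition* 1(ii). *Suppose that*
$$
H_\kappa(F_v)+\delta\le H_0\le H_\kappa(F)+\delta_0,\qquad a/a^*\to1+\eta.\tag{5.1}
$$
*Let $w=X\beta+\bar\varepsilon+\sqrt vZ$, where the Gaussian design has between $p$ and $p+q$ columns. Suppose that $\beta$ has exactly $q$ nonzero entries, each at least $(1+\eta)a$ in absolute value. Then, w.o.p., $S$ is plausible and there are at most $e^{\delta n}$ plausible models.*

PROOF. The inequality $a\ge(1+\eta-o(1))a_2$ remains true if $p$ is replaced by $p+q$ in $a_2$. Indeed, along subsequences, either $p/q\to\infty$ and $a_2$ changes by a factor $1+o(1)$, or $p/q$ is bounded and $a_2=o(a_1)$. We may therefore write $p$ for the number of columns. With $\omega=qa^2$,
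$$
\omega\ge c\log n,\qquad (p/q)^q\le C^n\omega^{(n-q)/2}.\tag{5.2}
$$

Put $\xi=\bar\varepsilon+\sqrt vZ$. For $A\subset S$ with $|A|\le k_n$, let $\zeta_A=X_{S\setminus A}\beta_{S\setminus A}\sim N(0,\tau_A^2I_n)$, where $\tau_A^2\ge(q-k_n)a^2\to\infty$. There are $e^{o(n)}$ such sets. By chi-squared tail bounds, the following event $\mathcal E$ holds w.o.p.: $\|\xi\|\le R\sqrt n$ and, for all these $A$,
$$
(1-\delta/4)n\tau_A^2\le\|P_A\zeta_A\|^2\le\|\zeta_A\|^2\le(1+\delta/4)n\tau_A^2.\tag{5.3}
$$

*The true model.* Condition (P1) follows from $\mathcal E$ and Proposition 1(ii). The smallest singular value of $X_S$ exceeds $c\sqrt n$ w.o.p., and then $\|\hat\beta_S-\beta_S\|\le C$. At most $C^2/(\eta a)^2=O(n/\log n)$ entries are in error by more than $\eta a$, which gives (P2). Finally, the left side of (P3) is at most $n(\tau_A+C)^2$, while $\|P_Aw\|\ge\|P_A\zeta_A\|-R\sqrt n$. Thus (5.3) gives (P3).

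To count the other models, write $|M\setminus S|=xq$. The number of models with a given $x>0$ is at most
$$
\binom q{xq}\binom p{xq}\le(e/x)^{2xq}(p/q)^{xq}.\tag{5.4}
$$

*Models with $x\le\omega^{-1/4}$.* By (5.2) and (5.4), their total number is at most $n\exp(Cn\omega^{-1/4}\log\omega)=e^{o(n)}$.

*Models with $\omega^{-1/4}<x<1-k_n/q$.* Given $X_M$ and $\xi$, the density of $P_Mw$ is at most $(2\pi x\omega)^{-(n-q)/2}$. The ball in (P1) has volume at most $C^n$. Hence the expected number of plausible models with a given $x$ is at most $C^n(\omega^{x-1}/x)^{(n-q)/2}$. Considering $x\le1/2$ and $x>1/2$ separately,
$$
\omega^{x-1}/x\le\max\{\omega^{-1/4},\,2\omega^{-k_n/q}\}\to0.
$$
So w.o.p. none of these models is plausible.

*Models with $m=|M\cap S|\le k_n$.* Put $A=M\cap S$ and $\tau=\tau_A$. Condition on $X_M$ and $\xi$, which are independent of $\zeta_A$. On the set where (5.3) holds, the density of $\zeta_A$ is at most $(2\pi\tau^2)^{-n/2}e^{-n(1-\delta/4)/2}$. Use the affine coordinates
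$$
\zeta_A\mapsto\big(P_Mw,\ \ \zeta_A-P_A\zeta_A,\ \ b=(\hat\beta_{M,j})_{j\in M\setminus A}\big).
$$
Since $P_Aw=P_Mw+P_AX_{M\setminus A}b$, the volume element is $(\det\Gamma)^{1/2}$, where $\Gamma=X_{M\setminus A}^\top P_AX_{M\setminus A}$. Moreover,
$$
\mathrm E\det(\Gamma/n)=\prod_{i=m}^{q-1}(1-i/n)=e^{-2n\ell_\kappa+o(n)}.
$$

Suppose that $\mathcal E$ holds and $M$ is plausible. By (P1), the first coordinate lies in a set of volume at most $e^{nH_0}$. The second lies in an $m$-dimensional ball of radius $2\tau\sqrt n$, whose volume is at most $\tau^me^{o(n)}$. The third satisfies (P2) and, by (P3), $\|b\|^2\le(1+2\delta)\tau^2$. Comparison with the $N(0,\tau^2I_{q-m}/n)$ density bounds the volume of these $b$ by
$$
e^{n(1+2\delta)/2}\,(2\pi\tau^2/n)^{(q-m)/2}\binom q{k_n}Q(z)^{q-2k_n},\qquad z=a\sqrt n/\tau.
$$
Here $z$ is bounded above, so $\binom q{k_n}Q(z)^{-2k_n}=e^{o(n)}$. Multiplying the bounds and averaging over $X_M$,
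$$
\Pr(M\text{ is plausible},\ \mathcal E)\le e^{n(H_0-\ell_\kappa+2\delta)+o(n)}\,\frac{z^{n-q}Q(z)^q}{(2\pi na^2)^{(n-q)/2}}.
$$
There are at most $e^{o(n)}(ep/q)^q$ such models. By (2.4) and (5.1), the sum of their probabilities is at most
$$
\exp\{(n-q)\log(a_2/a)+3\delta_0n+o(n)\}\le e^{-\delta_0n+o(n)}.
$$
Thus, w.o.p., only $S$ and models of the first kind can be plausible. □

## 6. Adaptive model selection with unknown errors

We next attach $2n$ residuals to a model $M$. Let $P=P_M$ and $v'=v+v^3$. Simulate a Brownian bridge $Y_t$, $0\le t\le1/v$, in the range of $P$, from $0$ to $Pw/v$. Let $\Pi$ be the image of $G^{\otimes n}$ under $P$, and put
$$
\hat\mu_t=\frac{\int\nu\exp(\nu^\top Y_t-t\|\nu\|^2/2)\,\Pi(d\nu)}{\int\exp(\nu^\top Y_t-t\|\nu\|^2/2)\,\Pi(d\nu)}.
$$
Draw $n$ independent uniform times $t\in[1/v',1/v]$. The *residuals of $M$* are the vectors $\pm(Pw-\hat\mu_t)/\|Pw-\hat\mu_t\|$ at these times. If the denominator is zero, use any unit vector.

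**LEMMA 1.** *Let $0<J<J_\kappa$. For all sufficiently small $v$ the following holds. Let $\delta>0$, and take $K,G$ from Proposition* 1(ii). *If $w=X\beta+\bar\varepsilon+\sqrt vZ$ and $|S|=q$, then w.o.p. some residual $r$ of $S$ satisfies*
$$
Z^\top r\ge0,\qquad(Z^\top r)^2\ge n(vJ-22\delta/v^2).
$$

PROOF. Let $s'$ be a minimizer in (2.2) for $F_{v'}$. Using $s=s'+v^3$ in (2.2) for $F_v$ gives
$$
H_\kappa(F_{v'})-H_\kappa(F_v)\ge\frac\kappa2\log\Big(1+\frac{v^3}{s'}\Big)\ge\frac{\kappa v^3}{2(s'+v^3)}.
$$
By (2.1), the objective for $F_{v'}$ converges uniformly to that for $F$ as $v\to0$. Hence $\limsup s'\le s_\kappa$, and for small $v\le1$,
$$
H_\kappa(F_{v'})-H_\kappa(F_v)\ge(J+v)v^3/2.\tag{6.1}
$$

Let $P=P_S$ and $\mu=P\bar\varepsilon$. Given $P$ and $\mu$, we have $Y_t=t\mu+B_t$, where $B$ is a standard Brownian motion in the range of $P$. Let $\phi_u$ be the isotropic normal density with variance $u$ on that space, and put
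$$
\Lambda_t=\log\frac{\phi_{1/t}(Y_t/t-\mu)}{g_{G_{1/t}}(Y_t/t)}=-\log\int\exp\{(\nu-\mu)^\top B_t-t\|\nu-\mu\|^2/2\}\,\Pi(d\nu).
$$
Itô's formula gives
$$
d\Lambda_t=(\mu-\hat\mu_t)^\top dB_t+\tfrac12\|\mu-\hat\mu_t\|^2dt.
$$
The stochastic integral over $[1/v',1/v]$ has quadratic variation at most $4K^2n/v$. Its absolute value is therefore at most $\delta n$ w.o.p. By Proposition 1(ii) and a chi-squared bound, for $u=v$ and $u=v'$,
$$
\Big|\Lambda_{1/u}-nH_\kappa(F_u)+\frac{n-q}2\log(2\pi eu)\Big|\le2\delta n\qquad\text{w.o.p.}
$$
Together with (6.1) and $\log(v'/v)\le v^2$, this yields
$$
\int_{1/v'}^{1/v}\|\mu-\hat\mu_t\|^2dt\le(n-q)v^2-n(J+v)v^3+10\delta n.
$$
The interval has length $v^2/v'$. So the average of $\|\mu-\hat\mu_t\|^2$ over it is at most $(n-q)v-nJv^2+20\delta n/v$. By Markov's inequality, a fraction of the interval bounded away from zero satisfies
$$
\|\mu-\hat\mu_t\|^2\le(n-q)v-nJv^2+21\delta n/v.
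$$
One of the $n$ sampled times falls in this set w.o.p.

Let $r$ be the corresponding residual, with the sign for which $Z^\top r\ge0$. The vector $\mu-\hat\mu_t=(Pw-\hat\mu_t)-\sqrt vPZ$ is at least as long as the distance from $\sqrt vPZ$ to the line through $r$. Hence
$$
(Z^\top r)^2\ge\|PZ\|^2-\|\mu-\hat\mu_t\|^2/v.
$$
Since $\|PZ\|^2\ge n-q-\delta n$ w.o.p., the lemma follows. □

We can now define the procedure of Theorem 1. There is one rule for each $(v,\delta,K,G,H_0)$, where $v,\delta>0$ and $H_0$ are rational, $K$ is a positive integer and $G$ is simple. Given $(w,X)$, the rule makes one pass for each
$$
d\in\mathcal D(K,\delta),\qquad 0\le m\le q'<n,\qquad a\in\{e^{i/n}:\ i\in\mathbb Z,\ |i|\le n^2\}.
$$
In a pass, it appends $m$ new standard normal columns to $X$ and adds $2a$ times their sum to $w-d$. It then finds the plausible models of size $q'$ for these data. If there are at most $e^{\delta n}$ of them, their residuals enter the list. One fixed unit vector is always included. For large $n$, the list has at most $e^{3\delta n}$ elements.

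Enumerate these rules in any fixed order, and let $\hat S$ be the resulting adaptive criterion.

PROOF OF THEOREM 1(a). Let $\eta\in(0,1)$ and $J=J_\kappa/(1+\eta)$, and fix $J'\in(J,J_\kappa)$. Let $\delta_0$ be as in Theorem 3. Choose a rational $v$ so small that Lemma 1 applies to $J'$ and $H_\kappa(F_v)\le H_\kappa(F)+\delta_0/2$. Next choose a rational $\delta<\delta_0/2$ so small that
$$
vJ'-22\delta/v^2\ge\big(\sqrt{vJ}+7\sqrt{3\delta}\big)^2.
$$
Take $K,G$ from Proposition 1(ii), and a rational $H_0$ as in (5.1).

Let $\beta\in\mathcal B(q,(1+\eta)^3a^*)$, and let $\mathcal K_n$ be the set of error vectors with $D\in\mathcal D(K,\delta)$. Consider the pass with $d=D$, $q'=q$, $m=q-|S|$ and the grid value $a$ nearest to $(1+\eta)a^*$. Since $\log a^*=o(n)$, we have $a/a^*\to1+\eta$. The augmented data satisfy the assumptions of Theorem 3 and Lemma 1. Hence (3.3) holds with $3\delta$ in place of $\delta$, and this rule carries information $J$ on $\mathcal B(q,(1+\eta)^3a^*)$.

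It remains to bound $(\sqrt{2\log p}+\sqrt{2\log n})/\sqrt{nJ}$. When $p\le n^{1+\eta}$, it is at most $(1+\eta+o(1))a_1$. When $p>n^{1+\eta}$, it is $o(a_2)$. Theorem 2 therefore gives consistency on $\mathcal B(q,(1+\eta)^4a^*)$. Since $\eta$ is arbitrary, the proof is complete. □

## 7. Necessary conditions

Along any subsequence on which $a_2\ge a_1$, we have $p/q\to\infty$. Theorem 1(b) therefore follows from the two theorems of this section.

### 7.1. Distant models

**THEOREM 4.** *If $p/q\to\infty$ and $\eta\in(0,1)$, every procedure fails on $\mathcal B(q,(1-\eta)a_2)$.*

PROOF. Put $a=(1-\eta)a_2$. Let $z$ be a maximizer in the definition of $c_\kappa$, and let $\tau=a\sqrt n/z\to\infty$. Draw $S$ uniformly among the sets of size $q$. Draw the $\beta_j$, $j\in S$, independently from $N(0,\tau^2/n)$ conditioned on $|\beta_j|\ge a$.

Let $L_S(y)$ be the density of $y$ given $(S,X)$. It is $g_F(P_S\varepsilon)$ times the conditional density of $y-P_Sy$ given $P_Sy$. The ratio of this second factor to the conditional density of $y-P_Sy$ given $\varepsilon$ has expectation at most one. At the observed point, the latter density is the prior density of $\beta_S$ divided by $\det(X_S^\top X_S)^{1/2}$. By Proposition 1(i), (2.3) and Markov's inequality,
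$$
\log L_S(y)\le-n\{H_\kappa(F)-\ell_\kappa\}-\frac q2\log(2\pi\tau^2)-q\log Q(z)-\frac{n\|\beta\|^2}{2\tau^2}+o_p(n).
$$

Let $\varphi$ be the mixture of the standard normal and Cauchy densities with weights $e^{-\delta}$ and $1-e^{-\delta}$. It satisfies $|\log\varphi(x+t)-\log\varphi(x)|\le C\log(1+|t|)$. Put $L_0(y)=\prod_i\tau^{-1}\varphi(y_i/\tau)$. Since $\mathrm E\log(1+|\varepsilon_1|/\tau)\to0$,
$$
-\log L_0(y)\le\frac n2\log(2\pi\tau^2)+\frac{\|X\beta\|^2}{2\tau^2}+\delta n+o_p(n).
$$
We also have $(\|X\beta\|^2-n\|\beta\|^2)/\tau^2=o_p(n)$ and $\log\binom pq=q\log(ep/q)+o(n)$. Adding the two bounds and using (2.4),
$$
\log\frac{L_S(y)}{L_0(y)}\le\log\binom pq+(n-q)\log(1-\eta)+\delta n+o_p(n).
$$
For small $\delta$, the event $\{L_S(y)\le e^{-\delta n}\binom pqL_0(y)\}$ thus has probability tending to one. The probability that this event holds and a procedure $\tilde S$ is correct is at most
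$$
e^{-\delta n}\,\mathrm E\int\sum_{|M|=q}\Pr(\tilde S=M\mid y,X)\,L_0(y)\,dy\le e^{-\delta n}.
$$
So the average success probability under the prior tends to zero. □

### 7.2. Neighboring models

The following lemma is proved in the Appendix. Let $P$ be as in Proposition 1, and write $g=g_F$.

**LEMMA 2.** *Assume* (C3) *and* (C4). *Let $x$ be an independent standard normal vector, and let $t=O(\sqrt{\log n/n})$. Then $g$ is positive, the total variation distance between the laws of $\varepsilon+tx$ and $\varepsilon$ tends to zero, and*
$$
\log g(P\varepsilon)-\log g(P(\varepsilon+tx))=nJ_\kappa t^2/2+o_p(\log n).
$$

**THEOREM 5.** *Under* (C3) *and* (C4), *for each $\eta\in(0,1)$, every procedure fails on $\mathcal B(q,(1-\eta)a_1)$.*

PROOF. Put $a=(1-\eta)a_1$ and $m=\lfloor n/\log n\rfloor$. Let the first $q-m$ coefficients be independent $N(0,\tau^2)$. Let the next $m$ be independent and uniform on $\{0,a\}$, and let the rest be zero. Let $P$ project off the first $q-m$ columns.

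For fixed $n$, let $\tau\to\infty$. The prior probability of $\mathcal B(q,a)$ tends to one. Given $X$, the component $y-Py$ becomes independent, in total variation, of $Py$ and the $m$ binary coefficients. It therefore suffices to bound the probability of recovering these coefficients from $(X,Py)$.

The best rule maximizes the likelihood. It errs if changing a single binary coefficient strictly increases the likelihood, that is, if $g(P\varepsilon\pm aPX^j)>g(P\varepsilon)$, with the sign determined by $\beta_j$. Given $P$, $\varepsilon$ and $\beta$, these $m$ events are independent. Each has probability $\rho(P,P\varepsilon)$, where
$$
\rho(P,u)=\Pr\nolimits_x\{g(u-aPx)>g(u)\}.
$$
The success probability is thus at most $\mathrm E\{1-\rho(P,P\varepsilon)\}^m$. Put $\mathcal G=\{(P,u):\rho(P,u)\le n^{-1+\eta^2/2}\}$. It remains to show that $\Pr\{(P,P\varepsilon)\in\mathcal G\}\to0$.

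Let
$$
u_+=P\Big(\varepsilon+\frac{1+\eta}2ax\Big),\qquad u_-=P\Big(\varepsilon-\frac{1-\eta}2ax\Big).
$$
Translating the variable of integration $u$ by $(1+\eta)aPx/2$ gives
$$
\begin{aligned}
n^{-1+\eta^2/2}&\ge\Pr\{(P,P\varepsilon)\in\mathcal G,\ g(P\varepsilon-aPx)>g(P\varepsilon)\}\\
&=\mathrm E\Big[\frac{g(u_+)}{g(P\varepsilon)}\,1\{(P,u_+)\in\mathcal G,\ g(u_-)>g(u_+)\}\Big].
\end{aligned}
$$
Since $nJ_\kappa a_1^2\sim8\log n$, Lemma 2 shows that
$$
\frac{g(u_+)}{g(P\varepsilon)}=n^{-(1-\eta^2)^2+o_p(1)},\qquad\frac{g(u_-)}{g(P\varepsilon)}=n^{-(1-\eta)^4+o_p(1)}.
$$
With probability tending to one, the first ratio exceeds $n^{-1+\eta^2}$ and the second exceeds the first. By the total variation statement of Lemma 2, the expectation is therefore at least
$$
n^{-1+\eta^2}\big[\Pr\{(P,P\varepsilon)\in\mathcal G\}-o(1)\big].
$$
This proves the claim. □

## 8. Concluding remarks

The first term of the threshold satisfies $a_1\sim\sqrt{8\log n}\,\sqrt{s_\kappa/q}$. For log-concave errors, $sI(F_s)=\kappa$ is also the equation for the smallest squared error of a convex M-estimator found in [2]. This suggests that the best estimation loss is the right choice for the problem left open in [12] when $q$ and $p$ are proportional to $n$. We have not proved that an ordinary information criterion with that loss attains $a_1$.

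Our procedure searches over all submodels, and we make no claim about its finite sample behavior. Whether (1.1) can be attained in polynomial time is open. Unlike the results of [12], ours use the Gaussian design in an essential way.

When $a_1>a_2$ and (C3) fails, as for Laplace or uniform errors, we have proved only that $a^*$ is sufficient. The same holds when $a_1>a_2$ and (C4) fails. The proof of Theorem 5 also uses that the model size is bounded by $q$ and not known exactly.

## APPENDIX

### A.1. Proof of Proposition 1

We use Theorem 1 of [1], specialized to a normal prior and an additive channel. Let $F$ be the convolution of a compactly supported law and a nondegenerate normal law. Let $X$ be $n\times k$ standard normal with $k/n\to\kappa$, and let $\vartheta\sim N(0,\tau I_k/k)$ be independent of $(X,\varepsilon)$. Then
$$
\frac1nh(X\vartheta+\varepsilon\mid X)\to\min_{0<s\le\tau}\Big\{h(F_s)+\frac\kappa2\Big(\log\frac\tau s-1+\frac s\tau\Big)\Big\}.\tag{A.1}
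$$
In the formula of [1], the prior term is $\{\tau r-\log(1+\tau r)\}/2$, and the channel term is $-h(F_s)$, where $s$ is $\tau$ minus the overlap. Optimizing over $r$ gives (A.1).

*Step 1: truncation.* Given $\delta$, choose $\lambda>1$ with $\log\sum_{i\in\mathbb Z}(1+|i|)^{-\lambda}\le\delta/8$. Let
$$
\mathcal D(K,\delta)=\Big\{d\in(2K\mathbb Z)^n:\ \lambda\sum_i\log\Big(1+\frac{|d_i|}{2K}\Big)\le\frac{\delta n}8\Big\}.
$$
Summing the weights $\prod_i(1+|d_i|/2K)^{-\lambda}$ shows that this set has at most $e^{\delta n/4}$ points. By (C2) and dominated convergence, $\lambda\mathrm E\log(1+|D_1|/2K)<\delta/8$ for large $K$. Then $\Pr\{D\in\mathcal D(K,\delta)\}\to1$ by the law of large numbers. Also, the Shannon entropy satisfies $\operatorname{Ent}(D_1)\le\delta/4$, by Gibbs' inequality.

*Step 2: the mean.* We show that
$$
n^{-1}h(P\varepsilon\mid P)\to H_\kappa(F).\tag{A.2}
$$
First let $F$ be as in (A.1), and let $P$ project off the columns of $X$. With $X^+=(X^\top X)^{-1}X^\top$, the chain rule gives
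$$
h(X\vartheta+\varepsilon\mid X)=h(P\varepsilon\mid P)+\tfrac12\mathrm E\log\det(X^\top X)+h(\vartheta+X^+\varepsilon\mid P\varepsilon,X).
$$
The last term lies between $\frac k2\log(2\pi e\tau/k)$ and $\frac k2\log\{2\pi e(\tau+\mathrm E\|X^+\varepsilon\|^2)/k\}$. Moreover, $\mathrm E\|X^+\varepsilon\|^2=k\mathrm E\varepsilon_1^2/(n-k-1)$ is bounded. By (A.1) and (2.3), every limit point of the left side of (A.2) is within $O(1/\tau)$ of
$$
\min_{0<s\le\tau}\Big\{h(F_s)-\frac\kappa2\log\frac{2\pi es}\kappa+\frac{\kappa s}{2\tau}\Big\}+\frac{1-\kappa}2\log(1-\kappa).
$$
Letting $\tau\to\infty$ proves (A.2) for such $F$.

For general $F$, replace $\varepsilon$ first by $\varepsilon+\sqrt vZ$ and then by $\bar\varepsilon+\sqrt vZ$. The first replacement changes each side of (A.2) by at most $h(F_v)-h(F)$, by data processing. The second changes each side by at most $\operatorname{Ent}(D_1)$, because adding a discrete variable changes a differential entropy by at most its Shannon entropy. Letting $K\to\infty$ and $v\to0$ proves (A.2).

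*Step 3: proof of* (ii). Take $K$ as in Step 1. Round $\bar\varepsilon_1$ to a fine rational grid and perturb the weights slightly. By convexity of relative entropy, this gives a simple $G$ such that the relative entropy of the law of $\bar\varepsilon_1+N(0,v)$ with respect to $G_v$ is at most $\delta/4$. For $u\ge v$, put
$$
\Phi=-n^{-1}\log g_{G_u}\big(P(\bar\varepsilon+\sqrt uZ)\big).
$$
Data processing, Step 1 and (A.2) for $F_u$ give $|\mathrm E\Phi-H_\kappa(F_u)|\le\delta/2+o(1)$. Up to a constant, $\Phi$ equals
$$
-\frac1n\log\int\exp\Big\{-\frac{\|P(\bar\varepsilon+\sqrt uZ-\nu)\|^2}{2u}\Big\}\,G^{\otimes n}(d\nu),
$$
which lies between $0$ and $C(1+\|Z\|^2/n)$.

Replace $Z$ by its nearest point in the ball of radius $2\sqrt n$. This leaves $\Phi$ unchanged w.o.p., and changes its mean by $o(1)$. The resulting function is bounded. It is $C$-Lipschitz in $P$ for the operator norm, and $C/\sqrt n$-Lipschitz in $Z$ and in $\bar\varepsilon$. In particular, changing $\alpha n$ entries of $\bar\varepsilon$ changes it by at most $C\sqrt\alpha$.

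Now use concentration on the Grassmannian, in Gauss space, and for product measures under the Hamming distance [14]. With any two arguments fixed, the function is within any given constant of its mean over the third, w.o.p. and uniformly. Partial means have the same Lipschitz bounds. Integrating out the three arguments in turn gives $|\Phi-\mathrm E\Phi|\le\delta/4$ w.o.p. This proves (ii).

*Step 4: proof of* (i). Take $u=v$ in Step 3. Let $\varpi$ be the probability mass function of $D$, and put
$$
\Xi=\log g_F(P\varepsilon)+n\Phi-\log\varpi(D).
$$
Given $(P,Z)$, the function $\tilde g(\cdot)=\sum_d\varpi(d)\,g_{G_v}(\cdot-Pd+\sqrt vPZ)$ is a density, and $e^{-\Xi}\le\tilde g(P\varepsilon)/g_F(P\varepsilon)$. Hence $\mathrm Ee^{-\Xi}\le1$, and
$$
\mathrm E|\Xi|\le\mathrm E\Xi+2\le n\{H_\kappa(F_v)-H_\kappa(F)+\delta+o(1)\}.
$$
Also $\mathrm E|\log\varpi(D)|\le\delta n/4$. Combine these bounds with (ii), and let $\delta$ and $v$ tend to zero. □

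### A.2. Proof of Lemma 2

Let $L$ be the Lipschitz constant of $\psi$, which we apply to vectors coordinatewise. Then
$$
|\log f(u+d)-\log f(u)+d\psi(u)|\le Ld^2/2.\tag{A.3}
$$

*Step 1: consequences of* (A.3). Since $f(\varepsilon_1-d)/f(\varepsilon_1)$ has mean one, $\mathrm Ee^{d\psi(\varepsilon_1)}\le e^{Ld^2/2}$ for all $d$. The density $f_s$ of $F_s$ satisfies, for $s<1/L$,
$$
e^{-Ls/2}\le\frac{f_s}f\le(1-Ls)^{-1/2}\exp\Big\{\frac{s\psi^2}{2(1-Ls)}\Big\}.\tag{A.4}
$$
Hence $\chi^2(F_s\|F)=O(s^2)$. Uniformly in $|r|\le|t|$, the $\chi^2$ divergence of the law of $\varepsilon+rx$ from that of $\varepsilon$ is therefore $O(nt^4)\to0$. This proves the total variation statement.

Take for $g(u)$ the integral of $f^{\otimes n}$ over the fiber $\{P\varepsilon=u\}$. It is positive, and it is finite by the left side of (A.4). By (A.3), for $d\in R^n$, the ratio $g(u+Pd)/g(u)$ is within a factor $e^{\pm L\|d\|^2/2}$ of $\mathrm E\{e^{-d^\top\psi(\varepsilon)}\mid P\varepsilon=u\}$. So $U=-\log g$ is differentiable, with gradient
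$$
\Psi(u)=\mathrm E\{\psi(\varepsilon)\mid P\varepsilon=u\}.
$$
Jensen's inequality gives
$$
U(u+Pd)\le U(u)+d^\top\Psi(u)+L\|d\|^2/2.\tag{A.5}
$$
Being differentiable and semiconcave, $U$ is continuously differentiable. All moments of $\|\psi(\varepsilon)\|^2/n$ and $\|\Psi(P\varepsilon)\|^2/n$ are bounded.

*Step 2: a perturbation of $F$.* For $|\lambda|<1/L$, let $F^\lambda$ be the law of $\varepsilon_1+\lambda\psi(\varepsilon_1)$. It satisfies (C2), and $h(F^\lambda)\ge h(F)+\log(1-L|\lambda|)$. We claim that, as $\lambda\to0$ from either side,
$$
H_\kappa(F^\lambda)\ge H_\kappa(F)+\lambda J_\kappa-o(|\lambda|).\tag{A.6}
$$

Let $N$ be an independent standard normal variable, and let $Y=\varepsilon_1+\lambda\psi(\varepsilon_1)+\sqrt sN$. Write $f^\lambda_s$ and $\psi^\lambda_s$ for its density and score. We have $(\psi_s^\lambda)'\le1/s$ and $\mathrm E\psi^\lambda_s(Y)^2\le1/s$. Gibbs' inequality and Taylor's theorem give
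$$
h(F_s)\le-\mathrm E\log f_s^\lambda\big(Y-\lambda\psi(\varepsilon_1)\big)\le h(F^\lambda_s)-\lambda\mathrm E\{\psi^\lambda_s(Y)\psi(\varepsilon_1)\}+\frac{\lambda^2I(F)}{2s}.\tag{A.7}
$$
This inequality, and the one with the two laws interchanged, show that $h(F_s^\lambda)\to h(F_s)$ uniformly for $s$ bounded away from zero. The lower bound on $h(F^\lambda)$ keeps the minimizers $s(\lambda)$ of (2.2) for $F^\lambda$ away from zero. By (C4), $s(\lambda)\to s_\kappa$.

Take $s=s(\lambda)$. Gaussian convolutions and their derivatives converge locally uniformly, so $\psi_s^\lambda(Y)\to\psi_{s_\kappa}(\varepsilon_1+\sqrt{s_\kappa}N)$ almost surely. The family is bounded in $L_2$, and so it also converges weakly in $L_2$. The limit is the conditional mean of $\psi(\varepsilon_1)$ given $\varepsilon_1+\sqrt{s_\kappa}N$. Hence the expectation on the right of (A.7) tends to $I(F_{s_\kappa})=J_\kappa$. Using $s(\lambda)$ in (2.2) for $F$ now proves (A.6).

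*Step 3: concentration of the score.* Put $\varepsilon^\lambda=\varepsilon+\lambda\psi(\varepsilon)$. By Markov's inequality, $U(P\varepsilon^\lambda)\ge-\log g_{F^\lambda}(P\varepsilon^\lambda)-O_p(1)$. Apply Proposition 1(i) to $F$ and to $F^\lambda$, and use (A.5) with $d=\lambda\psi(\varepsilon)$. For each fixed $\lambda$,
$$
\frac\lambda n\Psi(P\varepsilon)^\top\psi(\varepsilon)\ge H_\kappa(F^\lambda)-H_\kappa(F)-\frac{L\lambda^2I(F)}2-o_p(1).
$$
By (A.6) with both signs of $\lambda$,
$$
n^{-1}\Psi(P\varepsilon)^\top\psi(\varepsilon)\to J_\kappa\tag{A.8}
$$
in probability. By the moment bounds, it also holds in $L_2$.

*Step 4: integration.* For $|r|\le|t|$, write $\varepsilon(r)=\varepsilon+rx$ and $\Psi_r=\Psi(P\varepsilon(r))$. Then
$$
\frac d{dr}U(P\varepsilon(r))=r\Psi_r^\top\psi(\varepsilon(r))+r\Psi_r^\top\{\psi(\varepsilon)-\psi(\varepsilon(r))\}+\Psi_r^\top\{x-r\psi(\varepsilon)\}.
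$$
By the $\chi^2$ bound of Step 1, (A.8) and the Cauchy–Schwarz inequality, $\mathrm E\|\Psi_r\|^2=O(n)$, and the first term is $rn\{J_\kappa+o(1)\}$ in $L_1$. Both statements are uniform in $r$. The second term is at most $Lr^2\|\Psi_r\|\|x\|$ in absolute value, and so is $O(nr^2)$ in $L_1$.

For the third term, condition on $P$ and $\varepsilon(r)$. The $x_i$ are then independent, with densities proportional to $e^{-x_i^2/2}f(\varepsilon_i(r)-rx_i)$. The negative logarithmic derivative of this density is $x_i-r\psi(\varepsilon_i)$. Integration by parts shows that this variable has conditional mean zero and conditional variance at most $1+Lr^2$. So the third term is $O(\sqrt n)$ in $L_2$.

Integrating from $0$ to $t$,
$$
\mathrm E\big|U(P(\varepsilon+tx))-U(P\varepsilon)-nJ_\kappa t^2/2\big|=o(nt^2)+O(n|t|^3)+O(\sqrt n|t|)=o(\log n).
$$
This completes the proof. □
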